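\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\PS}{\mathcal{P}_\Sigma}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{\bf Fast rates for plug-in classifiers\\ by interpolation on disjoint groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Audibert and Tsybakov showed that, under the margin and strong density
assumptions, a local polynomial plug-in classifier has excess risk of
order $n^{-\beta(1+\alpha)/(2\beta+d)}$. We give a short proof, for the
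same classifier and all $\alpha,\beta,d$. The expected Gram matrix, and
concentration around it, play no part: we use instead that almost every
set of points of the right size determines a polynomial. Hoeffding's
inequality is the only concentration result quoted. A deterministic form
of the argument gives a plug-in rule that also attains the optimal rate
when nothing is assumed about the density. Direct proofs of the two
minimax lower bounds are included. We also show that the original
statement needs a moment condition on the kernel.
\end{abstract}

\noindent{\bf Short title.} Fast Rates by Interpolation

\section{Introduction}

We observe $n$ independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair
$(X,Y)\in\R^d\times\{0,1\}$ with law $P$, and wish to predict $Y$ from
$X$. Write $P_X$ for the law of $X$ and $\eta(x)=P(Y=1\mid X=x)$. The
error $R(f)=P(Y\ne f(X))$ is smallest for $f^*=\one_{\{\eta\ge1/2\}}$,
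and a classifier $\hat f_n$ built from the sample has excess risk
\begin{equation}\label{excess}
\cE(\hat f_n)=\E R(\hat f_n)-R(f^*)
=\E\big[\,|2\eta(X)-1|\,\one_{\{\hat f_n(X)\ne f^*(X)\}}\big].
\end{equation}
A {\it plug-in rule} replaces $\eta$ by an estimator in the formula for
$f^*$. It can do well when $\eta(X)$ is seldom close to $1/2$. The
condition of Mammen and Tsybakov (1999) makes this precise.

\medskip
{\bf Assumption (MA).} {\it For some $C_0>0$, $\alpha\ge0$ and all $t>0$,}
$$P_X\big(0<|\eta(X)-1/2|\le t\big)\le C_0t^\alpha .$$

The main theorem of Audibert and Tsybakov (2005, 2007), their
Theorem~3.3, concerns a $\beta$-smooth $\eta$ and a density of $X$ that is
bounded above and below on a regular support. It says that under (MA) a
local polynomial plug-in rule has excess risk
$O(n^{-\beta(1+\alpha)/(2\beta+d)})$, which can be $o(n^{-1})$. Their proof
has four steps.
\begin{enumerate}
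\item[(a)] The smallest eigenvalue of the expected Gram matrix is bounded
below, by a compactness argument over both polynomials and supports.
\item[(b)] The bound is transferred to the empirical Gram matrix, by
Bernstein's inequality for each entry and a perturbation estimate.
\item[(c)] The error is split into noise, a centered Taylor remainder and a
bias. This takes two more variance computations and Bernstein bounds.
\item[(d)] The resulting exponential inequality is turned into a risk bound
by peeling over the size of $|\eta-1/2|$.
\end{enumerate}

For $\beta\le1$ local averages suffice and no matrix arises [cf.\ Kohler
and Krzy\.zak (2007), Gadat, Klein and Marteau (2014)]. The cost of higher
smoothness lies in (a) and (b). Step (a) is easy when the support is a
cube, as in Zhang, Peng and Yang (2026). Chhor, Sigalla and Tsybakov (2022)
bound the eigenvalue for convex supports. For general supports, (a) is
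still a separate lemma in the work of Holzmann and Meister (2026) on
density ratios. The matrix Chernoff inequality [Tropp (2012)] can replace
(b), but it is a deeper tool and takes (a) as its input.

The proof below has neither step. Let $M$ be the dimension of the space of
local polynomials. Almost every $M$ points determine such a polynomial, so
their Gram matrix is positive definite. We split the observations near $x$
into disjoint groups of size $M$. Smallest eigenvalues are superadditive,
so that of the whole matrix is at least a sum of independent positive
scalars. Step (c) then becomes one application of Hoeffding's inequality
given the design, with Markov's inequality for the total kernel mass.
Step (d) becomes one line. The complete proof of the main theorem
(Theorem~\ref{main}) consists of Theorem~\ref{margin},
Lemmas~\ref{fixed} and~\ref{groups}, and Section~\ref{pf:exp}. It gives
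the exponential inequality of Audibert and Tsybakov as well. We add one
hypothesis to their statement, a moment condition on the kernel, without
which the statement is false (Remark~\ref{kernel}).

Disjoint groups also handle the case of no density assumption. There
Audibert and Tsybakov obtain the optimal rate by minimizing the empirical
risk over an $\ve$-net, using entropy bounds for H\"older classes.
Section~\ref{sec:mild} obtains it with a linear smoother that depends only
on $\beta$ and is rate optimal in both settings. We know of no earlier
result of this kind for general $\beta$. We do not revisit their results
on general entropy classes or on level crossings.

Several ingredients are borrowed. The conditional bias--variance bound is
classical [Tsybakov (2009), Section~1.6, Ga\"{\i}ffas (2004)]. Splitting a
Gram matrix into blocks is a known way to bound moments of its inverse in
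time series [Findley and Wei (2002), Ing and Wei (2003)]. The weights of
Section~\ref{sec:mild} are of the type introduced by Sacks and Ylvisaker
(1978). Bases of maximal volume go back to Auerbach and are the barycentric
spanners of Awerbuch and Kleinberg (2004). Removing small representative
sets repeatedly is a device from the theory of coresets [Varadarajan and
Xiao (2012)], and leave-one-out arguments are standard in distribution-free
regression [Forster and Warmuth (2002)]. The lower bounds use the method of
Assouad (1983) on a periodic version of the construction of Audibert and
Tsybakov.

\section{Notation and definitions}

The letter $C$ stands for positive constants that may change from one
occurrence to the next and never depend on $n$, $h$, $\delta$, $x$ or the
choice of $P$ within a class. We write $\|\cdot\|$ for the Euclidean norm,
$\cB(x,r)$ for a closed ball, $|S|$ for the Lebesgue measure of $S$, and
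$[y]_0^1$ for the point of $[0,1]$ nearest to $y$. The smallest eigenvalue
of a symmetric matrix $Q$ is $\lambda(Q)=\min_{\|v\|=1}v^TQv$. Hence
\begin{equation}\label{super}
\lambda(Q+Q')\ge\lambda(Q)+\lambda(Q').
\end{equation}
Throughout, $\xi$ is a random variable independent of everything else, with
$\Prob(\xi>t)=e^{-t^2}$ for $t\ge0$.

Fix $\beta,L>0$ and let $l$ be the largest integer with $l<\beta$. A
function $g\in C^l(\R^d)$ is in the {\it H\"older class} $\Sigma(\beta,L)$
if its Taylor polynomials $g_x$ of degree $l$ satisfy
$$|g(x')-g_x(x')|\le L\|x'-x\|^\beta,\qquad x,x'\in\R^d.$$
Let $U(z)\in\R^M$ list the $M=\binom{d+l}{l}$ monomials of degree at most
$l$ in $z\in\R^d$. Note that $\|U(0)\|=1$ and
$\|U(z)\|\le\sqrt M(1+\|z\|)^l$.

\begin{defn}
Fix positive $c_0,r_0,\mu_{\min},\mu_{\max}$ and a compact
$\cC\subset\R^d$. The {\bf strong density assumption} holds if $P_X$ has a
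density lying in $[\mu_{\min},\mu_{\max}]$ on a compact set
$A\subseteq\cC$ and vanishing elsewhere, and $A$ is $(c_0,r_0)$-regular:
$$|A\cap\cB(x,r)|\ge c_0|\cB(x,r)|,\qquad x\in A,\quad 0<r\le r_0 .$$
The {\bf mild density assumption} is the same with $\mu_{\min}=0$.
\end{defn}

\begin{defn}
Weights $w\in\R^n$ are {\bf exact at $x$} if $\sum_iw_ip(X_i)=p(x)$ for
every polynomial $p$ of degree at most $l$. We put
$b(w)=\sum_i|w_i|\,\|X_i-x\|^\beta$.
\end{defn}

Given a kernel $K:\R^d\to\R_+$, a bandwidth $h>0$ and a point $x$, let
$$Z_i=\frac{X_i-x}{h},\qquad H(z)=K(z)U(z)U(z)^T,\qquad
Q=\sum_{i=1}^nH(Z_i).$$
The {\it local polynomial estimator} of $\eta(x)$ is $p(0)$, where $p$
minimizes $\sum_iK(Z_i)(Y_i-p(Z_i))^2$ over polynomials of degree at most
$l$. If $\lambda(Q)>0$, the normal equations show that it equals
$\sum_iw_iY_i$ with
\begin{equation}\label{weights}
w_i=K(Z_i)\,U(0)^TQ^{-1}U(Z_i).
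\end{equation}
These weights are exact at $x$, because $\sum_iw_iU(Z_i)^T=U(0)^T$.

\section{Fast rates under the strong density assumption}

We begin with the passage from pointwise deviations to the excess risk.

\begin{thm}\label{margin}
Assume (MA), and let $C_1,\ve>0$. Suppose that, for $P_X$-almost all $x$,
an estimator $\hat\eta_n$ satisfies
\begin{equation}\label{tail}
\Prob\big(|\hat\eta_n(x)-\eta(x)|\ge\delta\big)\le
C_1e^{-\delta^2/\ve^2},\qquad\forall\ \delta>0 .
\end{equation}
Then $\hat f_n=\one_{\{\hat\eta_n\ge1/2\}}$ satisfies
$\cE(\hat f_n)\le2C_0C_1\Gamma(\frac{3+\alpha}2)\,\ve^{1+\alpha}$.
\end{thm}

\begin{proof}
Put $\Delta=|\eta(X)-1/2|$. If $\hat f_n(X)\ne f^*(X)$, then
$|\hat\eta_n(X)-\eta(X)|\ge\Delta$. Apply \eqref{tail} given $X$, and then
(MA) given $\xi$:
\[
\cE(\hat f_n)\le2C_1\E\big[\Delta e^{-\Delta^2/\ve^2}\big]
=2C_1\E\big[\Delta\one_{\{0<\Delta\le\ve\xi\}}\big]
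\le2C_0C_1\E\big[(\ve\xi)^{1+\alpha}\big].\qedhere
\]
\end{proof}

This is the computation in the sup-norm comparison lemma of Audibert and
Tsybakov (2005, Lemma~5.1), with $\ve\xi$ in place of the sup-norm error.
The substitution avoids the logarithm that the sup-norm would cost.

Assume from now on that $K$ is measurable and that
\begin{align}
&K\ge c\,\one_{\cB(0,c)}\quad\text{for some }c>0,\label{K1}\\
&G(u)=(1+\|u\|)^{l+\beta}K(u)\quad\text{is bounded and integrable.}\label{K2}
\end{align}
The estimator of Audibert and Tsybakov is
$$
\hat\eta_n^*(x)=
\begin{cases}
\big[\sum_iw_iY_i\big]_0^1&\text{if }\lambda(Q)>nh^d/\log n,\\
0&\text{otherwise,}
\end{cases}
$$
with the weights \eqref{weights}.

\begin{thm}\label{exp}
Let $\eta\in\Sigma(\beta,L)$ and let the strong density assumption hold.
For all $x\in A$, $n\ge1$, $h>0$ and $\delta>C_3h^\beta$,
\begin{equation}\label{expineq}
\Prob\big(|\hat\eta_n^*(x)-\eta(x)|\ge\delta\big)\le
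C_1\exp(-C_2nh^d\delta^2),
\end{equation}
where $C_1,C_2,C_3>0$ are determined by
$\beta,d,L,c_0,r_0,\mu_{\min},\mu_{\max}$ and $K$.
\end{thm}

The proof is in Section~\ref{pf:exp}.

\begin{defn}
With all parameters fixed, $\PS$ is the set of laws $P$ that satisfy (MA)
and the strong density assumption and have $\eta\in\Sigma(\beta,L)$.
\end{defn}

\begin{thm}[Audibert and Tsybakov]\label{main}
Let $\alpha\ge0$, $\beta>0$, $h=n^{-1/(2\beta+d)}$ and
$\hat f_n^*=\one_{\{\hat\eta_n^*\ge1/2\}}$. Then, for all $n\ge1$,
$$\sup_{P\in\PS}\cE(\hat f_n^*)\le Cn^{-\frac{\beta(1+\alpha)}{2\beta+d}}.$$
\end{thm}

\begin{proof}
Here $nh^d=h^{-2\beta}$. If $C_1$ is increased to at least
$\exp(C_2C_3^2)$, then \eqref{expineq} holds trivially for
$\delta\le C_3h^\beta$ too. Apply Theorem~\ref{margin} with
$\ve=h^\beta/\sqrt{C_2}$.
\end{proof}

\begin{rem}\label{kernel}
Audibert and Tsybakov assume \eqref{K1} together with
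\begin{equation}\label{KAT}
\int K=1,\quad\int(1+\|u\|^{4\beta})K^2(u)\,du<\infty,\quad
\sup_u\,(1+\|u\|^{2\beta})K(u)<\infty .
\end{equation}
The last of these makes $G$ bounded, so our only addition is
$\int G<\infty$. It holds for all their kernels with compact support or
exponential tails. Their proof needs it too: in Section~6.1 of the 2005
version the bias integral is written with $K^2$ instead of $K$, and the
corrected integral is finite exactly when $\int G$ is. In
Section~\ref{pf:kernel} we show that Theorem~\ref{main} fails under
\eqref{K1} and \eqref{KAT} alone.
\end{rem}

The next result shows that the rate is optimal for $\alpha\beta\le d$. Some
proviso on the constants is needed, since $\PS$ can be empty. The proof
written out by Audibert and Tsybakov likewise covers only suitable values
of the density and regularity constants.

\begin{thm}\label{lb}
Let $\alpha,\beta,L,C_0>0$ with $\alpha\beta\le d$. Let
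$\cC\supseteq[0,1]^d$ and $\mu_{\max}>1$, and let $c_0,r_0,\mu_{\min}$ be
small enough. Then, for all $n\ge1$ and all classifiers $\hat f_n$,
$$\sup_{P\in\PS}\cE(\hat f_n)\ge Cn^{-\frac{\beta(1+\alpha)}{2\beta+d}}.$$
\end{thm}

The proof is in Section~\ref{pf:lb}.

Their exponential rate for ``$\alpha=\infty$'' also follows. If
$P_X(0<|\eta(X)-1/2|\le t_0)=0$, fix $h$ with $C_3h^\beta<t_0$. Then
\eqref{excess} and \eqref{expineq} give
$\cE(\hat f_n^*)\le C_1\exp(-C_2nh^dt_0^2)$.

\section{Optimal rates without a density assumption}\label{sec:mild}

Nothing in this section is needed for Theorem~\ref{main}.

\begin{defn}
$\PS^0$ is the set of laws $P$ that satisfy (MA), $\eta\in\Sigma(\beta,L)$
and $P_X(\cC)=1$. Its subset on which the mild density assumption holds is
$\PS'$.
\end{defn}

The following lower bound is due to Audibert and Tsybakov. We prove it
together with Theorem~\ref{lb}.

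\begin{thm}\label{lb2}
Let $\alpha,\beta,L,C_0>0$, $\cC\supseteq[0,1]^d$ and $\mu_{\max}>1$, and
let $c_0,r_0$ be small enough. Then, for all $n\ge1$ and all classifiers
$\hat f_n$,
$$\sup_{P\in\PS'}\cE(\hat f_n)\ge
Cn^{-\frac{\beta(1+\alpha)}{(2+\alpha)\beta+d}}.$$
\end{thm}

To attain this rate, let $\tilde w$ minimize
$\rho(w)^2=b(w)^2+\|w\|^2$ over the weights exact at $x$. This function is
strictly convex and coercive on an affine set, so the minimizer exists and
is unique if the set is nonempty. It is measurable in $(x,X_1,\dots,X_n)$,
being a limit of the continuous minimizers obtained by penalizing the
constraints. Put
$$\tilde\eta_n(x)=\Big[\sum_i\tilde w_iY_i\Big]_0^1,\qquad
\tilde f_n=\one_{\{\tilde\eta_n\ge1/2\}},$$
with $\tilde\eta_n(x)=0$ if there are no exact weights.

\begin{thm}\label{free}
For all $\alpha\ge0$, $\beta>0$ and $n\ge1$,
$$\sup_{P\in\PS^0}\cE(\tilde f_n)\le
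Cn^{-\frac{\beta(1+\alpha)}{(2+\alpha)\beta+d}},\qquad
\sup_{P\in\PS}\cE(\tilde f_n)\le Cn^{-\frac{\beta(1+\alpha)}{2\beta+d}}.$$
\end{thm}

The proof is in Section~\ref{pf:free}.

\section{Interpolation lemmas}

The first lemma disposes of the labels.

\begin{lem}\label{fixed}
Let $\eta\in\Sigma(\beta,L)$. Condition on $X_1,\dots,X_n$, and let $w$ be
fixed weights exact at $x$. Then, for all $t>0$,
$$\Prob\Big(\Big|\sum_iw_iY_i-\eta(x)\Big|\ge Lb(w)+t\ \Big|\
X_1,\dots,X_n\Big)\le2e^{-2t^2/\|w\|^2}.$$
\end{lem}

\begin{proof}
By exactness, $\sum_iw_i\eta(X_i)-\eta(x)=\sum_iw_i(\eta-\eta_x)(X_i)$,
which is at most $Lb(w)$ in absolute value. It remains to use Hoeffding's
(1963) inequality: for independent $Y_i\in[0,1]$,
$\Prob(|\sum_iw_i(Y_i-\E Y_i)|\ge t)\le2e^{-2t^2/\|w\|^2}$.
\end{proof}

The second lemma replaces steps (a) and (b).

\begin{lem}\label{groups}
Assume \eqref{K1} and the strong density assumption. There is $\gamma>0$,
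depending only on $l,d,K,c_0,r_0,\mu_{\min},\mu_{\max}$, such that
$$\E e^{-\lambda(Q)}\le2e^{-2\gamma nh^d},\qquad
x\in A,\quad 0<h\le1,\quad n\ge1 .$$
\end{lem}

\begin{proof}
Decrease $c$ so that $c\le r_0$, and let $B=\cB(0,c)$. By regularity,
$p=\Prob(Z_1\in B)\ge c_0\mu_{\min}|B|h^d$. So, given $Z_1\in B$, the
density of $Z_1$ is at most $D=\mu_{\max}/(c_0\mu_{\min}|B|)$.

The polynomial $\det(U(z_1),\dots,U(z_M))$ is nonzero, since the $M!$ terms
of its expansion are distinct monomials. It therefore vanishes only on a
null set, and $\lambda(H(z_1)+\dots+H(z_M))>0$ almost everywhere on $B^M$.
Choose $\tau>0$ such that this eigenvalue is at least $\tau$ outside a
subset of $B^M$ of measure at most $D^{-M}/2$. The choice does not involve
$P$, $x$ or $h$.

Condition on the set of indices $i$ with $Z_i\in B$, and let $N$ be its
size. Form $\lfloor N/M\rfloor$ disjoint groups of $M$ such indices. The
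groups are independent, and by \eqref{super} each adds at least $\tau$ to
$\lambda(Q)$ with probability at least $1/2$. All terms of $Q$ are positive
semidefinite. With $\theta=(1+e^{-\tau})/2\in(1/2,1)$, and since $N$ is
binomial$(n,p)$,
\[
\E e^{-\lambda(Q)}\le\E\theta^{\lfloor N/M\rfloor}\le2\E\theta^{N/M}
\le2\exp\big(-(1-\theta^{1/M})np\big).\qedhere
\]
\end{proof}

The third lemma, used only for Theorem~\ref{free}, finds disjoint groups
in an arbitrary design.

\begin{lem}\label{spanner}
Let $v_1,\dots,v_m\in\R^M$ be nonzero and let $k\ge1$ be an integer. For
all but at most $kM$ indices $j$ one can write
$v_j=\sum_{i\ne j}w_iv_i$ with $\sum_i|w_i|\le M$ and
$\sum_iw_i^2\le M/k$.
\end{lem}

\begin{proof}
Among the vectors choose a basis of their span that has maximal volume. By
Cramer's rule, each of the vectors has coordinates in $[-1,1]$ in this
basis. Remove the basis and repeat with what is left, for $k$ rounds or
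until nothing is left. At most $kM$ vectors are removed. Every other vector
has $k$ representations on disjoint sets of indices. Their average has at
most $kM$ nonzero coefficients, all in $[-1/k,1/k]$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{exp}}\label{pf:exp}

The error is at most $1$ and we shall take $C_3\ge1$, so we may assume
$\delta\le1$ and $h\le1$. Let $T=\sum_iG(Z_i)$. As $G$ is bounded,
$e^G\le1+CG$. Also $\E G(Z_1)\le\mu_{\max}h^d\int G$. Hence
$\E e^T\le e^{\gamma'nh^d}$ for a constant $\gamma'$. By
Lemma~\ref{groups} and Markov's inequality, the event
$$\Omega=\big\{\lambda(Q)>\gamma nh^d,\ \ T\le(\gamma'+1)nh^d\big\},$$
which depends only on the $X_i$, fails with probability at most
$2e^{-\gamma nh^d}+e^{-nh^d}$.

On $\Omega$ the weights \eqref{weights} satisfy
$|w_i|(1+\|Z_i\|)^\beta\le\sqrt M\,G(Z_i)/(\gamma nh^d)$. Summing, and
using $G^2\le CG$, we get
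\begin{equation}\label{bv}
b(w)\le Ch^\beta,\qquad\|w\|^2\le C/(nh^d).
\end{equation}
Choose $C_3\ge1$ so that $Lb(w)\le C_3h^\beta/2<\delta/2$ on $\Omega$. If
$\gamma\log n\ge1$, then $\hat\eta_n^*(x)=[\sum_iw_iY_i]_0^1$ on $\Omega$,
and clipping does not increase the error. Lemma~\ref{fixed} with
$t=\delta/2$ gives
$$\Prob\big(|\hat\eta_n^*(x)-\eta(x)|\ge\delta\big)\le
2e^{-nh^d\delta^2/C}+2e^{-\gamma nh^d}+e^{-nh^d},$$
which implies \eqref{expineq}. If $\gamma\log n<1$, then
$nh^d\delta^2\le e^{1/\gamma}$, and \eqref{expineq} holds once $C_1$ is
large enough. \qed

\subsection{Proof of Theorems \ref{lb} and \ref{lb2}}\label{pf:lb}

Fix $a\in(0,1)$ with $a^{-d-1}\le\mu_{\max}$. Divide $[0,1]^d$ into $q^d$
cubic cells with centers $z_j$. Let $A_j$ be the closed cube of side $a/q$
centered at $z_j$, and let $A=\bigcup_jA_j$.

The set $A$ is $(c_0,1)$-regular with $c_0$ depending only on $a$ and $d$.
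Indeed, let $x\in A_j$ and $r\le1$. If $r\le2\sqrt d/q$, then
$A_j\cap\cB(x,r)$ contains a cube of side $ar/(2\sqrt d)$. Otherwise the
cells meeting $\cB(x,r/2)$ lie in $\cB(x,r)$ and have total volume at least
$2^{-d}|\cB(x,r/2)|$, of which $A$ fills the fraction $a^d$.

Take a smooth $\phi:\R^d\to[0,1]$ equal to $1$ on $[-a/2,a/2]^d$ and
supported in $(-1/2,1/2)^d$. For $\sigma\in\{-1,0,1\}^m$ put
$$\eta_\sigma(x)=\tfrac12+\ve\sum_{j=1}^m\sigma_j\phi(q(x-z_j)),\qquad
\ve=\kappa q^{-\beta}.$$
The summands have disjoint supports, so the derivatives of $\eta_\sigma-1/2$
of order $k$ are $O(\ve q^k)$. The Taylor remainder at distance $r$ is thus
at most $C\ve\min\{(qr)^l,(qr)^{l+1}\}\le C\kappa r^\beta$. Fix
$\kappa\in(0,1/2)$ so small that $\eta_\sigma\in\Sigma(\beta,L)$ and
$C_0\kappa^\alpha\le1$.

Let $P_X$ be uniform on each $A_j$. Give mass $\pi=C_0\ve^\alpha/m$ to each
of $A_1,\dots,A_m$, and share the rest equally among the other cubes. We
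shall choose $q$ and $m$ so that
\begin{equation}\label{cond}
1\le m\le(1-a)q^d,\qquad\pi\le q^{-d},\qquad n\pi\ve^2\le1/20 .
\end{equation}
The density on $A$ then lies between $\pi q^d$ and $a^{-d-1}$. Assumption
(MA) holds, because $|\eta_\sigma(X)-1/2|$ is either $0$ or $\ve$, the
latter with probability at most $m\pi=C_0\ve^\alpha$.

Let $F_j\in[-1,1]$ be the average of $2\hat f_n-1$ over $A_j$. For
$\sigma\in\{-1,1\}^m$, \eqref{excess} reads
$$\cE(\hat f_n)=\pi\ve\sum_{j=1}^m(1-\sigma_j\E_\sigma F_j).$$
Let $\sigma^j$ be $\sigma$ with $\sigma_j$ replaced by $0$. The likelihood
ratio of the sample under $\sigma$ with respect to $\sigma^j$ is
$V=\prod_i(1+2\ve\sigma_j(2Y_i-1)\one_{\{X_i\in A_j\}})$, and
$\E_{\sigma^j}V^2=(1+4\pi\ve^2)^n\le e^{1/5}\le5/4$. Hence
$$|\E_\sigma F_j-\E_{\sigma^j}F_j|\le\E_{\sigma^j}|V-1|\le1/2 .$$
The average of $\sigma_j\E_{\sigma^j}F_j$ over $\sigma$ is zero. So the
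average excess risk is at least $m\pi\ve/2=C_0\ve^{1+\alpha}/2$.

For Theorem~\ref{lb}, take $m=\lceil q^{d-\alpha\beta}\rceil$ and
$q=\lceil C'n^{1/(2\beta+d)}\rceil$. Since $\alpha\beta\le d$, we have
$C_0\kappa^\alpha/2\le\pi q^d\le1$, so any
$\mu_{\min}\le C_0\kappa^\alpha/2$ is allowed. For Theorem~\ref{lb2}, take
$m=\lfloor(1-a)q^d\rfloor$ and
$q=\lceil C'n^{1/((2+\alpha)\beta+d)}\rceil$, so that
$\pi=O(q^{-d-\alpha\beta})$. In both cases \eqref{cond} holds for all $n$
if $C'$ is large, and $\ve^{1+\alpha}$ has the stated order. \qed

\subsection{Proof of Theorem \ref{free}}\label{pf:free}

Let $\rho_n(x)=\min\{1,\rho(\tilde w)\}$, with $\rho_n(x)=1$ if there are
no exact weights. For all $\delta>0$,
\begin{equation}\label{condtail}
\Prob\big(|\tilde\eta_n(x)-\eta(x)|\ge\delta\mid X_1,\dots,X_n\big)\le
Ce^{-\delta^2/(2\rho_n(x)^2)} .
\end{equation}
This is trivial if $\delta\le2\max(L,1)\rho_n(x)$. For larger $\delta$,
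either $\rho_n(x)=1$ and the event is empty, or Lemma~\ref{fixed} applies
with $t=\delta/2$.

Suppose first that $P\in\PS$, and let $h=n^{-1/(2\beta+d)}$. By \eqref{bv},
$\rho_n(x)\le Ch^\beta$ on $\Omega$. Together with the bound on
$\Prob(\Omega^c)$, this gives \eqref{tail} for $\tilde\eta_n$ with
$\ve=Ch^\beta$. Theorem~\ref{margin} yields the second assertion.

Now let $P\in\PS^0$. Put $\nu=2+d/\beta$ and $X_{n+1}=X$. For $0<t\le1$,
partition $\cC$ into at most $Ct^{-d/\beta}$ cells of diameter at most
$t^{1/\beta}$. In each cell apply Lemma~\ref{spanner}, with
$k=\lceil t^{-2}\rceil$, to the vectors $U(X_i)$ of the points lying there.
At all but $Ct^{-\nu}$ of the $n+1$ points, the other $n$ points carry
exact weights with $b(w)\le Mt$ and $\|w\|^2\le Mt^2$. By exchangeability,
$$\Prob(\rho_n(X)>2Mt)\le Cn^{-1}t^{-\nu}.$$
This holds for $t>1$ too, since $\rho_n\le1$. Write
$W=|\tilde\eta_n(X)-\eta(X)|$. Using \eqref{condtail} and then conditioning
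on $\xi$, we obtain
$$\Prob(W\ge\delta)\le C\,\Prob\big(\sqrt2\,\xi\rho_n(X)>\delta\big)\le
Cn^{-1}\delta^{-\nu}\,\E\xi^\nu,\qquad\delta>0 .$$
Finally, split \eqref{excess} according to whether $|\eta(X)-1/2|\le t$,
as in (1.8) of Audibert and Tsybakov (2007):
$$\cE(\tilde f_n)\le2C_0t^{1+\alpha}+2\E\big[W\one_{\{W>t\}}\big]\le
2C_0t^{1+\alpha}+Cn^{-1}t^{1-\nu}.$$
The choice $t=n^{-1/(\alpha+\nu)}$ gives the first assertion. \qed

\subsection{Proof of the claim in Remark \ref{kernel}}\label{pf:kernel}

Let $d=4$, $\alpha=\beta=1$ and $0<s<1$. The probability density $K$
proportional to $(1+\|u\|)^{-4-s}$ satisfies \eqref{K1} and \eqref{KAT}.
Let $P_X$ be uniform on $[0,1]^4$ and $\eta(x)=[3/8+x_1/2]_0^1$. This law
is in $\PS$ for suitable constants. Here $l=0$ and $h=n^{-1/6}$, and the
rate in Theorem~\ref{main} is $h^2$.

Fix $x\in[0,1]^4$ with $x_1<1/4$. By Lemma~\ref{groups},
$\lambda(Q)>nh^4/\log n$ with probability tending to $1$, uniformly in $x$.
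On that event $\hat f_n^*(x)=\one_{\{S\ge0\}}$, where
$S=(nh^4)^{-1}\sum_iK(Z_i)(2Y_i-1)$. The variance of $S$ is $O(h^2)$, and
$$\E S\ge h^{-4}\int_{[0,1]^4}(y_1-x_1)K\Big(\frac{y-x}h\Big)dy
-\big(\tfrac14-x_1\big)\ge c'h^s-\big(\tfrac14-x_1\big)$$
for some $c'>0$. Indeed, the region $y_1\le2x_1$ contributes zero by
symmetry, the integrand is positive elsewhere, and it is of order
$h^{4+s}$ for $y_1\ge1/2$. By Chebyshev's inequality,
$\hat f_n^*(x)=1\ne f^*(x)$ with probability tending to $1$, uniformly on
the slab $0<1/4-x_1<c'h^s/2$. By \eqref{excess}, the excess risk is at
least of order $h^{2s}$, which is not $O(h^2)$. \qed

{\footnotesize
\begin{thebibliography}{99}

\bibitem{As} Assouad, P. (1983). Deux remarques sur l'estimation.
{\it C. R. Acad. Sci. Paris S\'er. I} {\bf 296} 1021--1024.

\bibitem{AT05} Audibert, J.-Y. and Tsybakov, A. B. (2005). Fast learning
rates for plug-in classifiers under the margin condition.
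arXiv:math/0507180.

\bibitem{AT07} Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning
rates for plug-in classifiers. {\it Ann. Statist.} {\bf 35} 608--633.

\bibitem{AK} Awerbuch, B. and Kleinberg, R. (2004). Adaptive routing with
end-to-end feedback: distributed learning and geometric approaches.
{\it Proc. 36th ACM Symposium on Theory of Computing}.

\bibitem{CST} Chhor, J., Sigalla, S. and Tsybakov, A. B. (2022). Benign
overfitting and adaptive nonparametric regression. arXiv:2206.13347.

\bibitem{FiW} Findley, D. F. and Wei, C.-Z. (2002). AIC, overfitting
principles, and the boundedness of moments of inverse matrices for vector
autoregressions and related models. {\it J. Multivariate Anal.} {\bf 83}
415--450.

\bibitem{FoW} Forster, J. and Warmuth, M. K. (2002). Relative expected
instantaneous loss bounds. {\it J. Comput. System Sci.} {\bf 64} 76--102.

\bibitem{GKM} Gadat, S., Klein, T. and Marteau, C. (2014). Classification
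with the nearest neighbor rule in general finite dimensional spaces:
necessary and sufficient conditions. arXiv:1411.0894.

\bibitem{Ga} Ga\"{\i}ffas, S. (2004). Convergence rates for pointwise curve
estimation with a degenerate design. arXiv:math/0410354.

\bibitem{Ho} Hoeffding, W. (1963). Probability inequalities for sums of
bounded random variables. {\it J. Amer. Statist. Assoc.} {\bf 58} 13--30.

\bibitem{HM} Holzmann, H. and Meister, A. (2026). Local polynomial density
ratio estimation. arXiv:2609.38412.

\bibitem{IW} Ing, C.-K. and Wei, C.-Z. (2003). On same-realization
prediction in an infinite-order autoregressive process.
{\it J. Multivariate Anal.} {\bf 85} 130--155.

\bibitem{KK} Kohler, M. and Krzy\.zak, A. (2007). On the rate of
convergence of local averaging plug-in classification rules under a margin
condition. {\it IEEE Trans. Inform. Theory} {\bf 53} 1735--1742.

\bibitem{MT} Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination
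analysis. {\it Ann. Statist.} {\bf 27} 1808--1829.

\bibitem{SY} Sacks, J. and Ylvisaker, D. (1978). Linear estimation for
approximately linear models. {\it Ann. Statist.} {\bf 6} 1122--1137.

\bibitem{Tr} Tropp, J. A. (2012). User-friendly tail bounds for sums of
random matrices. {\it Found. Comput. Math.} {\bf 12} 389--434.

\bibitem{Ts} Tsybakov, A. B. (2009). {\it Introduction to Nonparametric
Estimation}. Springer, New York.

\bibitem{VX} Varadarajan, K. and Xiao, X. (2012). A near-linear algorithm
for projective clustering integer points. {\it Proc. 23rd ACM--SIAM
Symposium on Discrete Algorithms}.

\bibitem{ZPY} Zhang, Y., Peng, J. and Yang, Y. (2026). Nonparametric
classification under adversarial attacks: decision-boundary geometry and
optimal rates. arXiv:2611.19347.

\end{thebibliography}
}
\end{document}
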